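# Sharp-Order Conservatism of Clock-Dependent Conditions for Bipartite Plants under Actuator Saturation and Asynchronous Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conservatism of the matrix inequalities proposed by Ferrante, Sanfelice, and Tarbouriech for saturated linear plants with asynchronous sensors is quantified. Their controller runs a model of the plant and overwrites a block of its state whenever a sensor reports. We study the ratio between the largest common bound on the sampling intervals for which this controller is locally stabilizing and the largest one that the inequalities certify. Let $h$ be the largest integer such that $h$ sensors measure at least $h$ states each. Call a plant bipartite if its sensors form two classes and the states of each class are driven only by those of the other. For every bipartite plant, the ratio is at most $31\sqrt h$, and at most $17$ if the sensors are scalar. Conversely, every sensor partition with $h\ge4$ admits a bipartite plant with ratio at least $\sqrt h/59$, even if each exponential weight is replaced by an arbitrary matrix function of its timer. The worst ratio over bipartite plants with $n$ states is therefore of order $n^{1/4}$. The upper bounds extend to other plants if the estimation error contracts by $1/100$ per round of reports and the diagonal blocks are multiples of the identity, no larger than the reciprocal of the sampling bound. Two examples show that neither the contraction margin nor this size restriction can be omitted.

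## 1 Introduction

The longest time that may elapse between measurements is a basic specification of a sampled-data loop. Under aperiodic sampling it is rarely known exactly, and one relies on sufficient conditions obtained from discrete-time, time-delay, or hybrid models; see the survey [10]. In the hybrid approach, the Lyapunov function is weighted by a function of a clock. The weight may be an exponential, the solution of a Riccati equation [7], or a general matrix function [6].

Ferrante, Sanfelice, and Tarbouriech [8] apply this approach to plants with saturating actuators and several unsynchronized sensors. Their controller is model-based, in the spirit of [13], and their Lyapunov function has one exponentially weighted quadratic term per sensor. They name less conservative conditions as a direction for further work. Richer weights are a natural candidate, but a comparison between sufficient conditions does not reveal how much remains to be gained.

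Quantitative converse results are available for neighboring problems. For switched linear systems, a common quadratic Lyapunov function estimates the joint spectral radius within a factor $\sqrt n$ [1,4], but that function is unstructured. The matrix cube theorem [2,9] bounds the loss of a structured relaxation by a multiple of the square root of the block size, but its benchmark is quadratic stability. Closest to our method is a theorem of Johnson and Jones [11], by which an operator on $L_p$ is bounded on $L_2$ after a change of density. It corresponds to blocks of size one and involves no sampling.

To our knowledge, no bound relates the conditions of [8] to the true maximal sampling interval. This paper determines the worst-case order of the gap for bipartite plants. This class includes undamped mechanical systems with separate position and velocity sensors. Throughout, the controller is that of [8], and the sensors share one upper bound on their sampling intervals. The contributions are as follows.

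- Section 3 gives a converse theorem. On a bipartite plant, no analysis can improve the certified bound by more than a factor $31\sqrt h$. For scalar sensors the factor is $17$, in every dimension. The same conclusion holds without bipartiteness under a contraction margin and a restriction on the diagonal blocks.
- Section 4 constructs, by a probabilistic argument, bipartite plants on which a factor of order $\sqrt h$ is lost. The loss is shared by every quadratic function having one term per sensor, weighted by that sensor's timer.
- Section 5 shows that some hypothesis on the plant is needed. In general, the gap is unbounded already for two scalar sensors.

### 1.1 Notation

The symbol $|\cdot|$ denotes the Euclidean norm of a row or column vector and the spectral norm of a matrix. Other norms, and the matrix norms they induce, are written $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The spectral radius is $\rho$, expectation is $\mathbb E$, the all-ones vector is $\mathbf 1$, and $\operatorname{He}(Y)=Y+Y^{\mathsf T}$.

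A partition $n=n_1+\dots+n_q$ is fixed, and $E_i$ is the coordinate projection onto block $i$. We set
$$
h:=\max\{k:\ n_i\ge k\text{ for at least }k\text{ indices }i\}.
$$
Thus $h\le\min\{q,\max_i n_i,\sqrt n\}$, and at most $h$ blocks have size greater than $h$. The sensors are *scalar* if every $n_i=1$.

A *selector* is a matrix $\sum_i d_iE_i$ with $d_i\in\{0,1\}$. A *sign matrix* is one with $d_i\in\{-1,1\}$. A norm is *absolute* if every sign matrix is an isometry. By convexity, an absolute norm satisfies $\|\sum_i d_iE_i\|\le\max_i|d_i|$ for all real $d_i$.

### 1.2 Preliminaries on Matrix Norms

We use three published results.

**(F1)** Grothendieck's inequality [15, Theorem 1.1]. There is a constant $K_G<1.783$ such that, for every real matrix $(m_{ab})$ and all vectors $u_a,w_b$ in a Euclidean unit ball,
$$
\sum_{a,b}m_{ab}\,u_a^{\mathsf T}w_b\le K_G\max_{d_a,d'_b=\pm1}\sum_{a,b}m_{ab}\,d_ad'_b .
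$$

**(F2)** The Khinchin–Kahane inequality [12]. For vectors $y_i$ and independent uniform signs $d_i$,
$$
\Big(\sum_i|y_i|^2\Big)^{1/2}\le\sqrt2\;\mathbb E\Big|\sum_i d_iy_i\Big|.
$$

**(F3)** The Berger–Wang theorem [3]. For a bounded set $\mathcal G$ of square matrices,
$$
\lim_{k\to\infty}\sup_{G_l\in\mathcal G}|G_k\cdots G_1|^{1/k}
=\limsup_{k\to\infty}\sup_{G_l\in\mathcal G}\rho(G_k\cdots G_1)^{1/k}.
$$

## 2 Problem Formulation

### 2.1 System description

Consider the plant and controller of [8]:
$$
\dot x_p=Ax_p+B\operatorname{sat}(K\eta),\qquad
\dot\eta=A\eta+B\operatorname{sat}(K\eta). \tag{1}
$$
Here $(A,B)$ is stabilizable, and $\operatorname{sat}$ acts componentwise with levels $\bar u_l>0$. Sensor $i$ measures the block $x_p^{(i)}\in\mathbb R^{n_i}$. When it reports, $\eta^{(i)}$ is replaced by $x_p^{(i)}$. The error $\varepsilon=x_p-\eta$ therefore obeys
$$
\dot\varepsilon=A\varepsilon,\qquad
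\varepsilon^{(i)}\text{ is reset to }0\text{ when sensor }i\text{ reports}. \tag{2}
$$
Solutions are right-continuous, with initial value $\varepsilon(0^-)$.

**Assumption 1.** For some $T_1\in(0,T]$, each sensor first reports in $[0,T]$ and keeps reporting at intervals in $[T_1,T]$.

A family of report times satisfying Assumption 1 is a *$T$-schedule*. The conditions of [8] do not involve $T_1$, so the appropriate benchmark allows every $T_1>0$.

**Definition 1.** The bound $T$ is *admissible* if every solution to (2), under every $T$-schedule, tends to zero. The supremum of the admissible bounds is $T^\star(A)$.

We also use a quantitative notion, modeled on the epochs of asynchronous iterations.

**Definition 2.** A *round* is a closed interval of length at most $T$ in which every sensor reports. The error *contracts by $\theta$ per round* if
$$
\limsup_{k\to\infty}|\varepsilon(s_k)|^{1/k}\le\theta
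$$
for every $T$-schedule, every solution, and every sequence $0=s_0<s_1<\cdots$ such that each $[s_{k-1},s_k]$ is a round.

Every closed interval of length $T$ is a round, so contraction by some $\theta<1$ implies admissibility.

**Definition 3.** The matrix $A$ is *bipartite* if the sensors can be split into two classes so that $A_{ij}=0$ whenever $i$ and $j$ belong to the same class, including when $i=j$.

For instance, $\dot p=v$, $\dot v=Fp+B_0u$ is bipartite for every $F$, provided that no sensor measures both positions and velocities.

### 2.2 Clock-dependent conditions

For $R_i\succ0$, $\sigma_i>0$, and timers $\tau\in[0,T]^q$, let
$$
R(\tau)=\bigoplus_i e^{\sigma_i\tau_i}R_i,\qquad \Sigma=\bigoplus_i\sigma_iI_{n_i}.
$$
Theorem 1 of [8] guarantees regional exponential stability if these data, together with $W\succ0$, a diagonal $S\succ0$, matrices $Z,J$, and $\bar\mu>0$, satisfy
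$$
\begin{bmatrix}
\operatorname{He}((A+BK)W)&-BK&BS-WK^{\mathsf T}-Z^{\mathsf T}\\
\star&\operatorname{He}(R(\tau)A)-\Sigma R(\tau)&K^{\mathsf T}-J^{\mathsf T}\\
\star&\star&-2S
\end{bmatrix}\prec0, \tag{3a}
$$
$$
\begin{bmatrix}
W&0&Z_{(l)}^{\mathsf T}\\
\star&R(0)&J_{(l)}^{\mathsf T}\\
\star&\star&\bar u_l^2/\bar\mu
\end{bmatrix}\succeq0 \tag{3b}
$$
for all $\tau$ and all rows $l$. Both stability and its certificate reduce to properties of (2).

**Lemma 1.** *Let $A+BK$ be Hurwitz.*

*(i) If $T$ is admissible, then for each $T_1$ the error decays exponentially, uniformly over schedules. The closed loop is locally exponentially stable for every $T_1\in(0,T]$ if and only if $T$ is admissible.*

*(ii) Conditions (3) are feasible if and only if there are $R_i\succ0$ and $\sigma_i>0$ with*
$$
\operatorname{He}(R(\tau)A)-\Sigma R(\tau)\prec0\qquad\forall\tau\in[0,T]^q. \tag{4}
$$

**Proof.** (i) For fixed $T_1$, the first report times and the intervals range over a compact product space. The transition matrix up to a time that is not a report time is continuous in these parameters, because resets commute. If $T$ is admissible, each schedule therefore has a neighborhood, and a positive time, at which this matrix has norm below $1/2$. Taking a finite subcover and iterating over shifted schedules gives uniform exponential decay.

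Near the origin, saturation is inactive, and (1) is a cascade of (2) with a Hurwitz linear system. This proves sufficiency. Necessity follows from the linearity of (2).

(ii) The matrix in (4) is a diagonal block of (3a). Conversely, choose $W\succ0$ with $\operatorname{He}((A+BK)W)\prec0$, and set $S=I$, $J=K$, and $Z=B^{\mathsf T}-KW$. The $(1,3)$ and $(2,3)$ blocks vanish. Multiplying all $R_i$ by a large constant gives (3a), and a small $\bar\mu$ gives (3b). ∎

Let $T_{\rm c}(A)$ be the supremum of the bounds $T$ for which (4) is feasible. By [8, Theorem 1] and Lemma 1, $T_{\rm c}(A)\le T^\star(A)$.

**Problem 1.** For a given sensor partition, determine how large $T^\star(A)/T_{\rm c}(A)$ can be.

## 3 Converse Lyapunov Analysis

We pass from stability to (4) through two quantities:
$$
\beta(A):=\inf_{\|\cdot\|\text{ absolute}}\|A\|,\qquad
\nu(A):=\inf_{\widehat R=\oplus_iR_i\succ0}\big|\widehat R^{1/2}A\widehat R^{-1/2}\big|.
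$$

### 3.1 From absolute norms to matrix inequalities

**Lemma 2.** *If $\nu(A)T<0.66$, then (4) is feasible with every $\sigma_i=2.4/T$.*

**Proof.** Choose $\widehat R$ so that $\widehat A=\widehat R^{1/2}A\widehat R^{-1/2}$ satisfies $|\widehat A|T\le0.66$. Put $\Theta=\bigoplus_i e^{\sigma_i\tau_i}I_{n_i}$ and $c=e^{1.2}$, so that $I\preceq\Theta\preceq c^2I$. For $y\ne0$,
$$
2y^{\mathsf T}\Theta\widehat Ay
\le|\widehat A|\,y^{\mathsf T}(c^{-1}\Theta^2+cI)y
\le2|\widehat A|\cosh(1.2)\,y^{\mathsf T}\Theta y
<\frac{2.4}{T}\,y^{\mathsf T}\Theta y .
$$
Congruence by $\widehat R^{1/2}$ gives (4). ∎

The next result compares $\nu$ with $\beta$. Its scalar case is essentially the change-of-density theorem [11], in the form given by Krivine's lattice inequality [15, Corollary 2.6]. For a general partition, we treat the small blocks with (F1) and eliminate the few large ones with (F2).

**Proposition 1.** *Every matrix $A$ satisfies $\nu(A)\le(K_G+\sqrt2)\sqrt h\,\beta(A)$. For scalar sensors, $\nu(A)\le K_G\beta(A)$.*

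**Proof.** Fix an absolute norm, put $b=\|A\|$, and let $0<\gamma<\nu(A)$. It suffices to bound $\gamma$ in terms of $b$.

*Step 1: duality.* No block-diagonal $\widehat R\succ0$ satisfies $\gamma^2\widehat R-A^{\mathsf T}\widehat RA\succ0$. By separation of convex cones, there is a nonzero $X\succeq0$ such that every diagonal block of $AXA^{\mathsf T}-\gamma^2X$ is positive semidefinite. Writing $X=UU^{\mathsf T}$ gives
$$
\gamma^2(E_iU)(E_iU)^{\mathsf T}\preceq(E_iAU)(E_iAU)^{\mathsf T}.
$$
Hence there are matrices $C_i$ with
$$
\gamma E_iU=E_iAUC_i,\qquad |C_i|\le1. \tag{5}
$$
Let $\mathcal L=\{i:n_i>h\}$, which has at most $h$ elements. Let $\mathcal S$ be its complement, and put $U_0=\sum_{i\in\mathcal S}E_iU$. Define the seminorm
$$
\Phi(Y):=\max_{\|p\|_*\le1}\sum_{i\in\mathcal S}|p^{\mathsf T}E_iY|
=\max_{|u_i|\le1}\Big\|\sum_{i\in\mathcal S}E_iYu_i\Big\|.
$$
Then $\Phi(U)=\Phi(U_0)$, which is positive if $U_0\neq0$. By (5),
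$$
\gamma\,\Phi(U)\le\Phi(AU). \tag{6}
$$

*Step 2: small blocks.* We claim that every $n\times n$ matrix $M$ satisfies
$$
\Phi(MU_0)\le K_G\sqrt h\,\|M\|\,\Phi(U). \tag{7}
$$
For $j\in\mathcal S$, let $(w_{jl})_l$ be an orthonormal basis of the row space of $E_jU$. It has at most $h$ elements, and $E_jU=\sum_lE_jUw_{jl}w_{jl}^{\mathsf T}$. For $\|p\|_*\le1$ and $|u_i|\le1$, with $i,j$ ranging over $\mathcal S$, (F1) gives
$$
\begin{aligned}
\sum_ip^{\mathsf T}E_iMU_0u_i
&=\sum_{i,j,l}\big(p^{\mathsf T}E_iME_jUw_{jl}\big)\,w_{jl}^{\mathsf T}u_i\\
&\le K_G\max_{d,d'}\ p^{\mathsf T}\Big(\sum_id_iE_i\Big)M\sum_jE_jU\Big(\sum_ld'_{jl}w_{jl}\Big).
\end{aligned}
$$
Each vector $\sum_ld'_{jl}w_{jl}$ has length at most $\sqrt h$, which proves (7).

For scalar sensors, $h=1$ and $U=U_0$. Then (6) and (7) give $\gamma\le K_Gb$, as required.

*Step 3: large blocks.* In the general case we may assume $\gamma>\sqrt{2h}\,b$. Define $\Lambda(Y)=\sum_{i\in\mathcal L}E_iAYC_i$. By (5),
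$$
U=U_0+\gamma^{-1}\Lambda(U).
$$
Let $\Xi_l=\sum_{i\in\mathcal L}d_{l,i}E_i$, with independent uniform signs $d_{l,i}$. For every vector $v$, the triangle inequality, followed by Cauchy–Schwarz and Lemma A.1, gives
$$
\begin{aligned}
|v^{\mathsf T}\Lambda^k(Y)|
&\le\sum_{i_1,\dots,i_k\in\mathcal L}|v^{\mathsf T}E_{i_k}A\cdots E_{i_1}AY|\\
&\le(2h)^{k/2}\,\mathbb E\,|v^{\mathsf T}\Xi_kA\cdots\Xi_1AY|.
\end{aligned} \tag{8}
$$
Since $\|\Xi_lA\|\le b$, the maps $\gamma^{-k}\Lambda^k$ tend to zero geometrically. Thus
$$
U=\sum_{k\ge0}\gamma^{-k}\Lambda^k(U_0),
$$
and in particular $U_0\ne0$.

Apply (8) with $v^{\mathsf T}=p^{\mathsf T}E_iA$, sum over $i\in\mathcal S$, and use (7):
$$
\Phi(A\Lambda^k(U_0))
\le(2h)^{k/2}\,\mathbb E\,\Phi(A\Xi_kA\cdots\Xi_1AU_0)
\le K_G\sqrt h\,b\,(\sqrt{2h}\,b)^k\,\Phi(U).
$$
Inserting the series for $U$ into (6) yields
$$
\gamma\le\frac{K_G\sqrt h\,b}{1-\sqrt{2h}\,b/\gamma},
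$$
that is, $\gamma\le(K_G+\sqrt2)\sqrt h\,b$. ∎

### 3.2 From stability to absolute norms

A *handover* of duration $t\in(0,T/2]$ is a matrix $G=P'e^{At}P$, where $P$ and $P'$ are selectors with $P'P=0$. It carries the error from one group of sensors to a disjoint group.

Consider a sequence of handovers $G_k=P'_ke^{At_k}P_k$ with finitely many distinct durations, and put $s_k=t_1+\dots+t_k$. At time $0$, let the sensors annihilated by $P_1$ report. At time $s_k$, let those annihilated by $P'_k$ or $P_{k+1}$ report. Since $P'_kP_k=0$, every sensor reports at $s_{k-1}$ or at $s_k$. We thus obtain a $T$-schedule with $T_1=\min_kt_k$, in which every $[s_{k-1},s_k]$ is a round. Along it,
$$
G_{k+1}\cdots G_1\varepsilon(0^-)=P'_{k+1}e^{At_{k+1}}\varepsilon(s_k). \tag{9}
$$
Bounds on solutions therefore give bounds on products of handovers. The construction of Rota and Strang [16] turns these into norms.

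**Lemma 3.** *Let $\mathcal G$ consist of all handovers with durations in a given subset of $(0,T/2]$. Suppose that its products of length $k$ have spectral norm at most $C\theta^k$, for some $C,\theta>0$ and all $k$. Then there are a norm $\|\cdot\|_0$ and an absolute norm $\|\cdot\|$ such that*
$$
\|G\|_0\le\theta\quad\forall G\in\mathcal G,\qquad
\|Y\|\le2\|Y\|_0\quad\forall Y\in\mathbb R^{n\times n}.
$$

**Proof.** Set
$$
\|x\|_0=\sup_{k\ge0,\;G_l\in\mathcal G}\theta^{-k}|G_k\cdots G_1x|.
$$
This is a norm with $\|G\|_0\le\theta$. For a selector $P$, we have $|Px|\le|x|$ and $\mathcal GP\subset\mathcal G$, so $\|P\|_0\le1$.

Now set $\|x\|=\max_\Delta\|\Delta x\|_0$, the maximum being over sign matrices. Each $\Delta$ is a difference of two selectors, so $\|x\|_0\le\|x\|\le2\|x\|_0$. ∎

It remains to recover $A$ from the handovers. For bipartite plants, a power series does this exactly. The use of the arcsine series is borrowed from Bonsall and Crabb's treatment of Hermitian elements of Banach algebras [5].

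**Proposition 2.** *If $A$ is bipartite and $T$ is admissible, then $\beta(A)\le2\pi/T$.*

**Proof.** Let $\Pi_+$ and $\Pi_-$ select the two classes, and put $H_t=\sinh(At)$. Since $A\Pi_\pm=\Pi_\mp A$,
$$
\Pi_\mp e^{At}\Pi_\pm=H_t\Pi_\pm .
$$
Thus $H_t^k\Pi_\pm$ is a product of $k$ handovers of duration $t$. Admissibility and (9) give $\rho(H_t)<1$ for all $t\in(0,T/2]$.

Write $\operatorname{arsinh}z=\sum_{k\ge0}c_kz^{2k+1}$. The numbers $|c_k|$ are the Taylor coefficients of $\arcsin$, so $\sum_k|c_k|=\pi/2$. The corresponding matrix series is analytic on the set of matrices with spectral radius below one. The identity
$$
At=\sum_{k\ge0}c_kH_t^{2k+1} \tag{10}
$$
holds for small $t$, and hence on all of $[0,T/2]$ by analyticity.

By Lemma 1(i) with $T_1=T/2$, the products of handovers of duration $T/2$ are uniformly bounded. Apply Lemma 3 with $\theta=1$. Then $\|H_{T/2}^k\Pi_\pm\|_0\le1$ for $k\ge1$, and (10) gives $\|A\Pi_\pm\|_0\le\pi/T$. Consequently $\|A\Pi_\pm\|\le2\pi/T$. In the absolute norm $\max\{\|\Pi_+x\|,\|\Pi_-x\|\}$, the matrix $A$ therefore has norm at most $2\pi/T$. ∎

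Without bipartiteness, a contraction margin allows a first-order argument.

**Proposition 3.** *Let $A=D+N$, where $D=\sum_ia_iE_i$, $|a_i|T\le1$, and $N$ has zero diagonal blocks. If the error contracts by $1/100$ per round, then $\beta(N)<2/T$.*

**Proof.** Repeating a finite sequence of handovers periodically and using (9) gives $\rho(G_k\cdots G_1)\le100^{-k}$. By (F3), Lemma 3 applies to the set of all handovers with $\theta=1/80$.

Write $\operatorname{off}(Y)=Y-\sum_iE_iYE_i$. For a uniformly random selector $P$ and sign matrix $\Delta$,
$$
\operatorname{off}(Y)=4\,\mathbb E[(I-P)YP]=Y-\mathbb E[\Delta Y\Delta].
$$
In the absolute norm of Lemma 3, these identities give
$$
\|\operatorname{off}(e^{At})\|\le0.1\quad(0<t\le T/2),\qquad
\|\operatorname{off}(Y)\|\le2\|Y\|. \tag{11}
$$
Suppose that $\|N\|\ge2/T$, and take $t=1/(5\|N\|)\le T/10$. Then $\|tN\|=0.2$ and $\|tD\|\le0.1$. Expanding the exponential into words in $D$ and $N$ gives
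$$
\|e^{At}-e^{Dt}-tN\|\le e^{0.3}-e^{0.1}-0.2<0.045 .
$$
Hence $\|\operatorname{off}(e^{At})\|>0.2-0.09>0.1$, contradicting (11). ∎

We can now state the first main result.

**Theorem 1 (Converse theorem).** *Suppose that one of the following holds:*

*(a) $A$ is bipartite and $T$ is admissible;*

*(b) $A_{ii}=a_iI_{n_i}$ with $|a_i|T\le1$ for all $i$, and the error contracts by $1/100$ per round under $T$-schedules.*

*Then, for every $K$ making $A+BK$ Hurwitz, conditions (3) are feasible with the sampling bound $T/(31\sqrt h)$. For scalar sensors, they are feasible with $T/17$.*

**Proof.** In case (a), Propositions 1 and 2 give
$$
\nu(A)T\le2\pi(K_G+\sqrt2)\sqrt h<20.2\sqrt h .
$$
For scalar sensors they give $\nu(A)T\le2\pi K_G<11.21$.

In case (b), $D$ commutes with block-diagonal matrices, so $\nu(A)\le\nu(N)+1/T$. Propositions 1 and 3 give the smaller bounds $7.4\sqrt h$ and $4.6$.

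Since $20.2/31<0.66$ and $11.21/17<0.66$, Lemmas 2 and 1(ii) complete the proof. ∎

**Remark 1.** For bipartite plants, the proof gives
$$
\frac{0.66}{\nu(A)}\le T_{\rm c}(A)\le T^\star(A)\le\frac{20.2\sqrt h}{\nu(A)}.
$$
The number $\nu(A)$ is found by bisection on the single inequality $A^{\mathsf T}\widehat RA\prec\gamma^2\widehat R$. The guarantee thus needs neither the $2^q$ vertex inequalities of [8] nor a search over the $\sigma_i$.

**Remark 2.** If the sensors have different upper bounds $T^{(i)}$, Theorem 1 can be applied to the smallest one. The factor is then multiplied by $\max_iT^{(i)}/\min_iT^{(i)}$. No sharpness is claimed for this extra factor.

## 4 Worst-Case Plants

We now show that the factor $\sqrt h$ is needed, even for the following larger class of Lyapunov functions.

**Definition 4.** A *separable certificate* for $T$ consists of continuously differentiable, positive definite functions $Q_i:[0,T]\to\mathbb R^{n_i\times n_i}$ such that $Q(\tau)=\bigoplus_iQ_i(\tau_i)$ satisfies
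$$
\operatorname{He}(Q(\tau)A)\preceq\bigoplus_iQ_i'(\tau_i)\qquad\forall\tau\in[0,T]^q. \tag{12}
$$

Condition (12) says that $\varepsilon^{\mathsf T}Q(\tau)\varepsilon$ does not increase while the timers count down. Every solution to (4) gives such a certificate.

Stability of our plants will be established with a nonquadratic function.

**Lemma 4.** *If $\|A\|\le b$ in an absolute norm, then the error contracts by $e^{bT}-1$ per round.*

**Proof.** Let $[s,t]$ be a round. Resets do not increase the norm, so $\|\varepsilon(\zeta)\|\le e^{b(\zeta-s)}\|\varepsilon(s)\|$ for $\zeta\ge s$. Integrating each block from its last report gives
$$
\varepsilon(t)=\int_s^tP(\zeta)A\varepsilon(\zeta)\,d\zeta,
$$
where $P(\zeta)$ selects the sensors that do not report in $(\zeta,t]$. Hence $\|\varepsilon(t)\|\le(e^{bT}-1)\|\varepsilon(s)\|$. ∎

The construction uses orthogonal matrices whose signed sums are all small. This device is familiar from the comparison of operator space structures on $\ell_1$ [14]. Resets can only select terms of such a sum, whereas a separable certificate must also allow for the terms being rotated into alignment.

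**Theorem 2 (Lower bound).** *Fix a partition with $h\ge4$, and let $r=\lfloor h/4\rfloor$. There is a bipartite matrix $A$ such that:*

*(i) the bound $T=1/(11\sqrt r)$ is admissible;*

*(ii) for $T=1/(707\sqrt r)$, the error contracts by $1/100$ per round;*

*(iii) no separable certificate exists for $T>2/r$.*

**Proof.** *Construction.* By Lemma A.2, there are orthogonal matrices $O_1,\dots,O_r\in\mathbb R^{r\times r}$ with
$$
\Big|\sum_jd_jO_j\Big|\le7\sqrt r\qquad\forall d\in\{-1,1\}^r. \tag{13}
$$
Define $M$ on $(\mathbb R^r)^r$ by
$$
M(y_1,\dots,y_r)=\mathbf 1\otimes\sum_jO_jy_j .
$$
Choose $4r$ sensors of size at least $r$, and $r$ coordinates in each. Arrange these sensors in four layers of $r$ sensors. Denote the chosen coordinates of layer $\ell\in\mathbb Z/4\mathbb Z$ by $x_{[\ell]}\in(\mathbb R^r)^r$. Set
$$
(Ax)_{[\ell+1]}=Mx_{[\ell]},
$$
and let all remaining rows and columns of $A$ be zero. Separating even from odd layers shows that $A$ is bipartite. One may take $B=I$ and $K=-A-I$.

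*Stability.* Give each layer the norm whose unit ball is
$$
\operatorname{co}\{d\otimes y:\ d\in\{-1,1\}^r,\ |y|\le1\}.
$$
This ball is invariant under sign changes of the blocks. Since $M(d\otimes y)=\mathbf 1\otimes\sum_jd_jO_jy$, inequality (13) gives $\|M\|\le7\sqrt r$.

Take the maximum of the four layer norms and of the Euclidean norm of the unused coordinates. This is an absolute norm in which $\|A\|\le7\sqrt r$. Claims (i) and (ii) follow from Lemma 4, because $e^{7/11}-1<1$ and $e^{1/101}-1<1/100$.

*Absence of certificates.* Suppose that (12) holds, and put $t_0=T/2$. Let $Q_{[\ell]}$ be the principal submatrix of $Q(t_0\mathbf 1)$ on the chosen coordinates of layer $\ell$.

Fix $x\in(\mathbb R^r)^r$. For $s\in[0,t_0]$, define $\xi(s)$ by
$$
\xi_{[\ell]}=x,\qquad \xi_{[\ell+1]}=sMx,
$$
with all other coordinates zero. Let the timers equal $t_0-s$ in layer $\ell$ and $T-s$ elsewhere.

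The vector $\dot\xi-A\xi$ is supported on the sensors of layer $\ell+2$, where $\xi$ vanishes. As $Q$ is block diagonal, $\xi^{\mathsf T}Q(\dot\xi-A\xi)=0$. By (12), $\xi^{\mathsf T}Q\xi$ is therefore nonincreasing. Comparing $s=t_0$ with $s=0$ gives
$$
t_0^2\,(Mx)^{\mathsf T}Q_{[\ell+1]}Mx\le x^{\mathsf T}Q_{[\ell]}x .
$$
Take $x=(O_1^{\mathsf T}y,\dots,O_r^{\mathsf T}y)$, so that $Mx=r\,\mathbf 1\otimes y$. Summing over an orthonormal basis of vectors $y$ yields
$$
t_0^2r^2\operatorname{trace}Q_{[\ell+1]}\le\operatorname{trace}Q_{[\ell]}.
$$
Summing over $\ell$ gives $t_0r\le1$, which proves (iii). ∎

**Corollary 1.** *For every partition with $h\ge4$,*
$$
\frac{\sqrt h}{59}\le\sup_A\frac{T^\star(A)}{T_{\rm c}(A)}\le31\sqrt h,
$$
*where the supremum is over bipartite matrices with $T_{\rm c}(A)<\infty$. The lower bound persists if all separable certificates are allowed. For $n\ge16$, the worst ratio over all partitions and all such matrices is of order $n^{1/4}$.*

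**Proof.** Theorem 1 gives the upper bound. Theorem 2 gives a ratio of at least $\sqrt r/22$, and $r\ge h/7$. Finally, the largest value of $h$ over partitions of $n$ is $\lfloor\sqrt n\rfloor$. ∎

By Theorem 2(ii), the order $\sqrt h$ is also sharp in case (b) of Theorem 1.

**Remark 3.** For bipartite plants, Lemma 4 and Proposition 2 give
$$
\frac{\ln2}{\beta(A)}\le T^\star(A)\le\frac{2\pi}{\beta(A)}.
$$
Absolute norms thus determine $T^\star$ within a factor $9.1$ for every partition. The factor $\sqrt h$ arises when the norm is required to be quadratic.

## 5 Examples

Both examples have scalar sensors and are not bipartite. We write $r_i=e^{\sigma_i\tau_i}R_i$.

### 5.1 A large diagonal entry

Given any $T>0$, let
$$
A=\begin{bmatrix}0&1\\ \mu&-\mu\end{bmatrix},\qquad \mu=10^4e^{2T}.
$$
We show that the error contracts by $1/100$ per round, although $T_{\rm c}(A)\le2$. Hence the restriction $|a_i|T\le1$ cannot be removed from Theorem 1(b), and the ratio in Problem 1 is unbounded for general plants.

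*Contraction.* The function $\psi=|\varepsilon_1|+|\varepsilon_2|/\mu$ satisfies $\dot\psi\le\psi$ almost everywhere and does not increase at resets. Since $\dot\varepsilon_2=\mu(\varepsilon_1-\varepsilon_2)$, for $s\le t$ we have
$$
\psi(t)\le e^{t-s}\psi(s),\qquad
|\varepsilon_2(t)|\le\max\{|\varepsilon_2(s)|,\,e^{t-s}\psi(s)\}.
$$
Thus the norm $\|\varepsilon\|=\max\{\psi,|\varepsilon_2|/\sqrt\mu\}$ grows by at most $e^{t-s}$.

Let $[s,t]$ be a round. When sensor 1 reports, $\psi\le\|\varepsilon\|/\sqrt\mu$. When sensor 2 reports, $\varepsilon_2=0$. Applying the two estimates from these respective instants gives
$$
\|\varepsilon(t)\|\le e^T\mu^{-1/2}\|\varepsilon(s)\|=\|\varepsilon(s)\|/100 .
$$

*Infeasibility.* Put $e^{2y}=r_1/(\mu r_2)$. The determinant condition in (4) reads
$$
4\mu\cosh^2y<\sigma_1(2\mu+\sigma_2).
$$
If the timers range over $[0,2]^2$, then $|y|\ge u:=(\sigma_1+\sigma_2)/2$ at some point. There, the left side is at least $4\mu(1+u^2)$. The right side is at most $\mu(4u+u^2)$, which is smaller.

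### 5.2 A weak contraction margin

Let $A=I-\mathbf 1\mathbf 1^{\mathsf T}$ with $n\ge3$. Its diagonal is zero. We show that the error contracts by $e^T\sqrt{4/5}$ per round, whereas $T_{\rm c}(A)\le(n-2)^{-1/2}$.

It follows that $T=1/10$ is admissible and that $T=1/200$ gives contraction by $9/10$, for every $n$. Thus $1/100$ cannot be replaced by $9/10$ in Theorem 1(b), whatever constant replaces $17$.

*Contraction.* Let $\xi=e^{-t}\varepsilon$. Then $\dot\xi=-\mathbf 1\mathbf 1^{\mathsf T}\xi$ between resets, and $|\xi|$ is nonincreasing. Write $\xi_i=w-z_i$, where $w$ is continuous and
$$
\dot w=\sum_i(z_i-w).
$$
Each $z_i$ is constant between reports of sensor $i$ and is set to $w$ at those reports. The smallest interval containing $w,z_1,\dots,z_n$ can only shrink, and its length $\omega$ is a norm of $\xi$. We claim that each round multiplies $\omega|\xi|$ by at most $4/5$.

Normalize the interval to $[0,1]$ at the start of the round. At its end, every $z_i$ is a value taken by $w$ during the round. If $w$ avoids $[0,1/5]$ or avoids $[4/5,1]$, the final $\omega$ is at most $4/5$.

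Otherwise, by symmetry, there are instants $s'<t'$ in the round with $w(s')\le1/5$, $w<4/5$ on $[s',t')$, and $w(t')=4/5$. Let $k$ be the number of indices with $z_i>4/5$ just before $t'$. These sensors did not report in $[s',t')$, so $|\xi(s')|^2\ge9k/25$.

In the left limit at $t'$, we have $\dot w\ge0$, that is, $\sum_i\xi_i\le0$. The $k$ negative entries of $\xi$ have modulus at most $1/5$. The positive entries therefore sum to at most $k/5$, and each is at most $4/5$. Hence, in this limit,
$$
|\xi|^2\le\frac k{25}+\frac{4k}{25}\le\frac59\,|\xi(s')|^2 .
$$
Since $\sqrt{5/9}<4/5$, the claim follows. As $\omega|\xi|$ is comparable to $|\xi|^2$, we obtain the stated contraction.

*Infeasibility.* Suppose that (4) holds with $T^2=1/(n-2)$. It reads
$$
-2\Big(\sum_ir_ix_i\Big)\Big(\sum_ix_i\Big)<\sum_i(\sigma_i-2)r_ix_i^2\qquad\forall x\ne0 .
$$
Testing differences of coordinate vectors shows that at most one $\sigma_i$ is at most $2$. Restrict to $n-1$ indices with $\sigma_i>2$, and put $c_i=1/(\sigma_i-2)$ and $C=\sum_ic_i$.

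With $u_i=\sqrt{c_ir_i}$ and $v_i=\sqrt{c_i/r_i}$, a diagonal congruence gives $-\operatorname{He}(uv^{\mathsf T})\prec I$. Thus $|u||v|<1+u^{\mathsf T}v$, that is,
$$
\sum_{i,j}c_ic_j\,r_i/r_j<(1+C)^2 .
$$
Average over independent uniform choices $\tau_i\in\{0,T\}$, and put $\kappa_i=\cosh(\sigma_iT/2)$. For $i\ne j$, we have $\mathbb E(r_i/r_j+r_j/r_i)\ge2\kappa_i\kappa_j$. Therefore
$$
\sum_{i\ne j}c_ic_j(\kappa_i\kappa_j-1)<1+2C .
$$
However, $c_i(\kappa_i-1)\ge\sigma_i^2T^2/(8(\sigma_i-2))\ge T^2$. The left side is consequently at least
$$
(n-1)(n-2)T^4+2(n-2)T^2C>1+2C,
$$
a contradiction.

## 6 Conclusion

The conditions of [8] were compared with the true maximal common sampling bound of their controller. On bipartite plants, they lose at most a factor $17$ when the sensors are scalar. With vector sensors, the worst loss on such plants is of order $\sqrt h$, and no choice of separable clock-dependent weights reduces that order. The results concern the sampling bound only, and do not assess the estimate of the basin of attraction. Open questions include the sharp dependence on unequal sampling bounds, the treatment of general diagonal blocks, and the largest contraction factor for which Theorem 1(b) holds with some absolute constant. That factor lies between $1/100$ and $9/10$.

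## A Technical and ancillary results

Both lemmas are standard, and proofs are included for completeness.

**Lemma A.1.** *For finitely many vectors $y_{i_1\dots i_k}$ and independent uniform signs $d_{l,i}$,*
$$
\Big(\sum|y_{i_1\dots i_k}|^2\Big)^{1/2}
\le2^{k/2}\,\mathbb E\Big|\sum d_{1,i_1}\cdots d_{k,i_k}\,y_{i_1\dots i_k}\Big|.
$$

**Proof.** Write the random sum as $\sum_id_{k,i}Y_i$, where the $Y_i$ depend on the first $k-1$ families of signs. Apply (F2) conditionally, and then Jensen's inequality:
$$
\sqrt2\;\mathbb E\Big|\sum_id_{k,i}Y_i\Big|
\ge\mathbb E\Big(\sum_i|Y_i|^2\Big)^{1/2}
\ge\Big(\sum_i(\mathbb E|Y_i|)^2\Big)^{1/2}.
$$
Induction on $k$ completes the proof. ∎

**Lemma A.2.** *For every $r\ge1$, there are orthogonal matrices $O_1,\dots,O_r\in\mathbb R^{r\times r}$ satisfying (13).*

**Proof.** We use the usual net argument [17, Chapter 4]. Draw the $O_j$ independently from the Haar distribution. For unit vectors $u,v$, the variable $\chi=u^{\mathsf T}O_jv$ is distributed as a coordinate of a uniform unit vector. It is symmetric, and
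$$
\mathbb E\chi^{2k}=\frac{(2k-1)!!}{r(r+2)\cdots(r+2k-2)}\le\frac{(2k-1)!!}{r^k}.
$$
Hence $\mathbb Ee^{\lambda\chi}\le e^{\lambda^2/(2r)}$. For fixed signs $d_j$, Chernoff's bound gives
$$
\Pr\Big(\sum_jd_j\,u^{\mathsf T}O_jv>\tfrac72\sqrt r\Big)\le e^{-49r/8}.
$$
The unit sphere has a $1/4$-net of at most $9^r$ points. For every matrix $Y$, the norm $|Y|$ is at most twice the maximum of $u^{\mathsf T}Yv$ over pairs from this net. A union bound over pairs and signs shows that (13) fails with probability at most $(162\,e^{-49/8})^r<1$. ∎
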